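# Short Proofs for Zero Forcing and Distance Backbones in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backbone of a network is a set of edges whose survival prevents a controllability bound from decreasing, whichever other edges fail. For a finite simple undirected graph with $n$ vertices and any set of leaders, Ahmad, Abbas, and Shabbir showed that the edges used by zero forcing form a minimum backbone for the zero forcing bound, computable in $O(n^2)$ time. We give a short, self-contained proof. A single observation about stalled sets replaces both the step-by-step simulation in the original proof and the uniqueness theorem that it imports. The same observation shows that every minimum backbone for this bound arises from zero forcing. We also reduce their companion theorem, which builds a distance-based backbone from a given longest pseudo-monotonically increasing sequence, to one chain of inequalities.

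## I. Introduction

The extent to which a few input agents, or *leaders*, can steer a network depends on its links. Since links can fail, it is useful to know a small set whose protection is enough. Controllability is not monotone in the edge set, so testing the protected links alone does not suffice. The guarantee has to hold for every graph between the protected subnetwork and the full network.

Ahmad, Abbas, and Shabbir [1] called such a subnetwork a *controllability backbone*. Their main theorem [1, Thm. 3.2] finds a minimum backbone for the zero forcing bound on strong structural controllability (SSC). A second theorem [1, Thm. 4.2] finds a backbone, not necessarily minimum, for a bound based on distances. This paper contributes the following for finite simple undirected graphs.

1. We prove the main theorem for arbitrary leader sets, including the edge count, minimality, and running time. The proof uses one short lemma and no outside result (Section III).
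2. We deduce from the same lemma that the zero forcing algorithm can produce every minimum backbone for its bound (Section III).
3. We give a brief proof of the distance theorem. As in [1], a longest sequence certifying the distance bound is part of the input (Section IV).

The only earlier proof of the general theorem that we know is the one in [1], on which the later paper [2] relies. Closely related work treats leaders that force the whole graph. In that case, Mousavi, Haeri, and Mesbahi [3] determined how many edges of a directed network can safely be removed, using forcing chains and time functions. Abbas [4, proof of Thm. 4.11] also observed that unused edges may be deleted.

Our lemma adapts a standard argument: consider the first vertex that escapes a stalled set [5], or equivalently enters a fort [6], [7]. A related earliest-time argument appears in [3, Thm. 2]. We take the forcing process in one graph and the stalled set in another. The argument that makes the zero forcing bound well defined then proves the backbone property as well.

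Section II fixes the terminology. Sections III and IV treat zero forcing and distances, respectively. Section V compares the proofs and gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations and System

All graphs are simple and undirected. They share a vertex set $V$ of size $n$ and a leader set $V_\ell\subseteq V$ of size $m$. For $G=(V,E)$, we write $\mathcal N_G(v)$ for the set of neighbors of $v$. The distance between $u$ and $v$ is $d_G(u,v)$, which is $\infty$ if no path joins them. An edge $(u,v)$ is unordered, and $\hat G\subseteq G$ means that every edge of $\hat G$ is an edge of $G$.

The motivating system is $\dot x=Mx+Hu$, where $H$ feeds one input to each leader. The matrix $M$ is symmetric, and its nonzero off-diagonal entries correspond exactly to the edges of $G$. We define two graph parameters below, $\zeta(G)$ and $\delta(G)$. The first is a lower bound on the dimension of the controllable subspace for every such $M$ [8]. The second is a lower bound for Laplacian dynamics on a connected graph with positive edge weights [9]. Our proofs use neither fact.

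### B. Controllability Backbone Problem

**Definition** (*Backbone* [1]). A subgraph $B\subseteq G$ is a *zero forcing set (ZFS)-based backbone* of $G$ if
$$\zeta(\hat G)\ge\zeta(G)\qquad\text{whenever } B\subseteq\hat G\subseteq G.$$
Replacing $\zeta$ by $\delta$ defines a *distance-based backbone*. A backbone is *minimum* if no backbone of the same kind has fewer edges.

> **Problem.** From $G$ and $V_\ell$, construct a minimum ZFS-based backbone, and construct a distance-based backbone.

## III. Zero Forcing for Controllability Backbones

### A. The Zero Forcing Bound

In zero forcing [10], the leaders start black and all other vertices start white. A black vertex with exactly one white neighbor may turn that neighbor black. Algorithm 1, from [1], records the black set $D$ and the set $F$ of edges used.

> **Algorithm 1** (ZFS-based backbone)
>
> **Input:** $G$, $V_\ell$
>
> 1. Set $D\gets V_\ell$ and $F\gets\emptyset$.
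> 2. While some $v\in D$ has exactly one neighbor $u$ outside $D$, add $u$ to $D$ and add $(u,v)$ to $F$.
> 3. Return $B_z=(V,F)$.

A *run* is a complete execution of the algorithm, with any choices in line 2. Each step adds one new vertex and one new edge, so
$$|F|=|D|-m. \tag{1}$$

**Definition** (*Stalled set*). A set $S$ with $V_\ell\subseteq S\subseteq V$ is *stalled* in a graph if no vertex of $S$ has exactly one neighbor outside $S$ in that graph.

By the stopping rule, a run on a graph ends with a set that is stalled in that graph.

**Lemma 3.1.** *Suppose a run on $G$ ends with $D$ and $F$, and let $(V,F)\subseteq\hat G\subseteq G$. Then every set $S$ stalled in $\hat G$ contains $D$.*

*Proof.* Otherwise, let $u$ be the first vertex outside $S$ to enter $D$. It is not a leader, so it enters together with an edge $(u,v)\in F$. The vertex $v$ and all its other neighbors in $G$ entered $D$ earlier, and hence lie in $S$. Since $\hat G\subseteq G$ contains $(u,v)$, we get $\mathcal N_{\hat G}(v)\setminus S=\{u\}$, so $S$ is not stalled in $\hat G$. ∎

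With $\hat G=G$, the lemma says that the final sets of any two runs contain each other. Their common value is the *derived set* $dset(G)$, and the *zero forcing bound* is $\zeta(G)=|dset(G)|$.

### B. ZFS-based Backbone

We can now prove [1, Thm. 3.2].

**Theorem 3.2.** *For any graph $G$ with $n$ vertices and any set of $m$ leaders, every run of Algorithm 1 returns a minimum ZFS-based backbone. This backbone has $\zeta(G)-m$ edges, and the algorithm can be implemented in $O(n^2)$ time.*

*Proof.* The edge count is (1).

*Backbone.* If $B_z\subseteq\hat G\subseteq G$, then Lemma 3.1 with $S=dset(\hat G)$ gives $dset(G)\subseteq dset(\hat G)$.

*Minimality.* Let $B=(V,E_B)$ be any ZFS-based backbone. By (1), a run on $B$ selects $\zeta(B)-m$ edges of $B$. Taking $\hat G=B$ in the definition of a backbone, we obtain
$$|E_B|\ \ge\ \zeta(B)-m\ \ge\ \zeta(G)-m.$$

*Time.* Compute the counters $|\mathcal N_G(x)\setminus D|$ for all $x\in V$ in $O(n^2)$ time. Each of the at most $n$ steps takes $O(n)$ time to find $v\in D$ with counter $1$, find $u$, and decrease the counters of the neighbors of $u$. ∎

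This completes the proof of the main theorem. The lemma also yields a converse that is not in [1]. Its proof deletes exactly the edges along which a force is being withheld, an idea that appears in work on leaky forcing [4, Thm. 4.11], [11, Sec. 5].

**Proposition 3.3.** *Every ZFS-based backbone of $G$ contains the output of some run on $G$. Hence, the possible outputs of Algorithm 1 are exactly the minimum ZFS-based backbones.*

*Proof.* Let $B$ be a ZFS-based backbone. Begin a run on $G$, using only edges of $B$ for as long as possible, and let $S$ be the black set reached. Form $\hat G$ from $G$ by deleting every edge $(u,v)$ with $v\in S$ and $\mathcal N_G(v)\setminus S=\{u\}$. By the choice of $S$, no deleted edge is in $B$.

Each deleted edge has only one end in $S$. Thus, the vertices of $S$ that had exactly one neighbor outside $S$ now have none, and the other vertices of $S$ lose no edge. So $S$ is stalled in $\hat G$. The backbone property and Lemma 3.1, applied to a run on $\hat G$, give
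$$\zeta(G)\le\zeta(\hat G)\le|S|.$$
The run on $G$ is therefore already complete, and its output lies in $B$. The second assertion follows from Theorem 3.2. ∎

## IV. Graph Distances for Controllability Backbones

### A. The Distance Bound

We state the definition from [9] in terms of vertices.

**Definition** (*PMI sequence*). A *pseudo-monotonically increasing (PMI) sequence* of $G$ consists of vertices $u_1,\dots,u_k$ and leaders $p_1,\dots,p_k$ such that each $d_G(p_i,u_i)$ is finite and
$$d_G(p_i,u_i)<d_G(p_i,u_j)\qquad\text{for all } i<j. \tag{2}$$
Leaders may repeat. The largest possible length $k$ is $\delta(G)$.

In the notation of [1], $u_i=f(\mathcal D_i)$ and $p_i=\ell_{\pi(i)}$, where $\mathcal D_i$ is the vector of distances from $u_i$ to the leaders. Finiteness is automatic in a connected graph and is implicit in [1]. We state it because a backbone can be disconnected.

### B. Distance-based Backbone

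The next algorithm and theorem are Algorithm 2 and Theorem 4.2 of [1].

> **Algorithm 2** (Distance-based backbone)
>
> **Input:** $G$, $V_\ell$, and a PMI sequence $(u_i,p_i)$ of length $\delta(G)$
>
> 1. For each $i$, choose a shortest path in $G$ from $p_i$ to $u_i$.
> 2. Return the graph $B_d$ on $V$ formed by the edges of these paths.

**Theorem 4.1.** *Given a graph $G$ with $n$ vertices, a leader set, and a longest PMI sequence, Algorithm 2 returns a distance-based backbone for every choice of shortest paths. It can be implemented in $O(n^3)$ time.*

*Proof.* Let $B_d\subseteq\hat G\subseteq G$. Deleting edges shortens no distance, and the chosen paths survive in $\hat G$. So each $d_{\hat G}(p_i,u_i)$ is finite, and for all $i<j$,
$$d_{\hat G}(p_i,u_i)=d_G(p_i,u_i)<d_G(p_i,u_j)\le d_{\hat G}(p_i,u_j).$$
The same sequence is thus a PMI sequence of $\hat G$, and $\delta(\hat G)\ge\delta(G)$. By (2), the $u_i$ are distinct. Hence, at most $n$ breadth-first searches suffice, each taking $O(n^2)$ time. ∎

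The time bound also holds if only the vectors $\mathcal D_i$ are supplied. After one search from each leader, direct comparison of vectors recovers each pair $(u_i,p_i)$ in $O(nm)$ time.

## V. Comparison and Illustration

The table compares the two proofs of the main theorem.

| Step | Proof in [1] | This paper |
|---|---|---|
| Uniqueness of the derived set | Cited from [10] | Lemma 3.1 with $\hat G=G$ |
| Backbone property | Step-by-step simulation in $\hat G$ | Lemma 3.1 with $S=dset(\hat G)$ |
| Edge count | One edge per force | The same count, (1) |
| No smaller backbone exists | Not argued explicitly | (1) applied to $B$ |
| Running time | Quoted | Proved with counters, a simpler and slower form of [7, Prop. 1] |

Written out in full, the earlier route needs two arguments about the forcing process. One shows that the forces of $G$ can be repeated in $\hat G$, and the other shows that the order of forces does not matter. Lemma 3.1 does both jobs at the cost of one. The original proof is already elementary, so the saving is modest in absolute terms, and both proofs rest on the inclusion $\mathcal N_{\hat G}(v)\subseteq\mathcal N_G(v)$.

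For Theorem 4.1, the two facts about distances are those used in [1], where the argument is written for consecutive vectors. Working with vertices checks all pairs $i<j$ in one line.

*Example 1.* Take leaders $a,b$, followers $x,y$, and edges $(a,x),(a,y),(b,y),(x,y)$. Every run first uses $(b,y)$ and then uses $(a,x)$ or $(x,y)$. By Proposition 3.3, these give the only two minimum ZFS-based backbones. The subgraph with edges $(a,x),(x,y)$ also has $\zeta=4$, but it is not a backbone: adding $(a,y)$ lowers $\zeta$ to $2$.

*Example 2.* Theorem 4.1 makes no claim about size, which depends on the chosen paths. Take leaders $\ell_1,\ell_2$, join both to each of $a_1,a_2,a_3$, and add the edges $(\ell_2,b),(\ell_2,c),(c,e)$. There are five distinct distance vectors, so the vertices $\ell_1,\ell_2,a_1,b,e$ with leaders $\ell_1,\ell_2,\ell_1,\ell_1,\ell_1$ form a longest PMI sequence.

Routing all three nontrivial paths through $a_1$ gives five edges, while routing them through $a_1,a_2,a_3$, respectively, gives eight. The separate upper estimate $\binom m2+\binom{\delta-m+1}{2}$ of [1, Prop. 4.4] equals seven here, so it needs a restriction on these choices. Neither theorem depends on that estimate.

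## VI. Conclusion

The minimum ZFS-based backbone theorem follows from one containment lemma and the identity $|F|=|D|-m$. The lemma also shows that the derived set is well defined and identifies all minimum ZFS-based backbones. Given a longest PMI sequence, the distance theorem follows from one chain of inequalities. These arguments do not determine minimum distance-based backbones, which remain a natural direction for further work.
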